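\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\QB}{Q_{\mathrm{Bayes}}}
\newcommand{\QP}{Q_{\mathrm{PrO}}}
\newcommand{\KLD}{\mathrm{KLD}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\pv}{\mathsf{p}_n}

\begin{document}

\title{What the Comparison of Bayesian and Predictively Oriented Posteriors Can and Cannot Detect}
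\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu et al.\ (2025) test for model misspecification by comparing the Bayesian and predictively oriented (PrO) predictive distributions, with calibration by a parametric bootstrap.
The level of this test was known only for linear models, under an unverified rate condition, and its power had been studied only empirically.
For priors with bounded support we determine its asymptotic level and the alternatives against which it is consistent.
The level is asymptotically exact for general nonlinear models, including inverse problems, such as travel time tomography, whose forward maps are neither injective nor smooth.
For smooth priors, the test is consistent if and only if some mixture predicts better than the best single parameter.
For a large class of wrong models, including some with arbitrarily large forward error, the two predictive distributions agree \emph{more} closely than they do for a correct model, and the $p$-value tends to one.
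A second statistic, computed from the same fit, detects every model in this class.
\end{abstract}

\section{Introduction}

Checking a statistical model is difficult when each evaluation of the likelihood requires a physical simulation.
\citet{liu2025} proposed a check for this setting that needs neither held-out data nor a list of rival models.
They enlarge the model $P_\theta$ to the family of mixtures $P_Q=\int P_\theta \dd Q(\theta)$ and fit $Q$ by entropy-regularised maximum likelihood, which gives the \emph{predictively oriented} (PrO) posterior $\QP$ \citep{lai2024,shen2025,mclatchie2025}.
A discrepancy $\T_n$ between the predictive distributions of $\QP$ and of the Bayesian posterior $\QB$ is then referred to a parametric bootstrap.
To interpret the outcome we need answers to two questions:
\begin{enumerate}
\item \emph{Calibration}: If the model is correct, does the test reject at the nominal rate?
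\item \emph{Detection}: If the model is wrong, does the test eventually reject?
\end{enumerate}
For the first question, \citet[Corollary 1]{liu2025} treat models that are linear in the parameters.
With a root-$n$ estimator, their result requires $r_n\T_n$ to have a suitable limit law for some $r_n=o(n)$.
They leave open both this hypothesis and the nonlinear case, which includes their application to seismic tomography.
For the second question their evidence is empirical.
The general theory of PrO posteriors gives risk bounds and concentration results \citep{mclatchie2025,mclatchie2026,javeed2026}, but both questions depend on the distribution of $\T_n$ at a scale that these results do not resolve.

This paper sets out to \emph{establish when the test is valid, and exactly which wrong models it detects}.
We work throughout with exact posteriors and priors of bounded support.
The results are these:
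\begin{itemize}
\item \emph{Null distribution:} The correct scaling is $r_n=n$. The limit of $n\T_n$ is given by a convex programme with a log-determinant barrier, and its law is continuous on $(0,\infty)$ (Theorem~\ref{thm:null}).
\item \emph{Validity for general models:} Although the condition $r_n=o(n)$ fails, the bootstrap has asymptotically exact level (Theorem~\ref{thm:boot}). For inverse problems with finitely many measurement channels, neither identifiability nor global smoothness is needed (Corollary~\ref{cor:tomo}).
\item \emph{What is detected:} For smooth priors, the test is consistent if and only if mixing improves on the best single parameter. If mixing is strictly harmful, the $p$-value tends to one (Theorem~\ref{thm:power}). This happens whenever the Gaussian noise level is overstated, and it can happen with a correct noise level and an arbitrarily large error in the forward map.
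\item \emph{Repairing the test:} The symmetrised Kullback--Leibler divergence between $\QP$ and the prior has a closed form. Using it as a second statistic gives a valid test that is consistent unless every likelihood ratio in the model has the expectation it would have under the null (Theorem~\ref{thm:repair}).
\end{itemize}
Section~\ref{sec:methods} states the general results, Section~\ref{sec:inverse} applies them to inverse problems, and Section~\ref{sec:discuss} discusses their scope.
All proofs are in the Appendix.

\section{Methods}
\label{sec:methods}

After fixing the setting in Section~\ref{sec:setup}, we treat calibration in Sections~\ref{sec:null} and~\ref{sec:boot}, and detection in Sections~\ref{sec:power} and~\ref{sec:repair}.

\subsection{The Test and the Assumptions}
\label{sec:setup}

The pairs $(x_i,y_i)$ are independent, with $x_i\sim\rho$ and $y_i\in\R^p$.
The model has positive densities $p_\theta(y|x)$, with respect to a fixed measure, for $\theta$ in a bounded open convex set $\Omega\subset\R^d$.
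The prior $Q_0$ has compact support $\Theta\subset\Omega$ and need not have a density.
With $p_Q=\int p_\theta\dd Q(\theta)$, define
\begin{align*}
\QP&:=\argmin_{Q\in\mathcal P(\Theta)}\;-\sum_{i=1}^n\log p_Q(y_i|x_i)+\KLD(Q\|Q_0),\\
\T_n&:=\frac1n\sum_{i=1}^n\mathrm{MMD}_\kappa^2\big(P_{\QP}(\cdot|x_i),P_{\QB}(\cdot|x_i)\big),
\end{align*}
where $\mathrm{MMD}_\kappa$ is the maximum mean discrepancy for a fixed kernel $\kappa$ with reproducing kernel Hilbert space $\mathcal H_\kappa$.
The minimiser exists and is unique, because $\mathcal P(\Theta)$ is compact and the objective is lower semicontinuous and strictly convex.

Let $\theta_n$ be the mean of $\QB$.
The bootstrap keeps the covariates, draws new responses from $P_{\theta_n}(\cdot|x_i)$, and recomputes the statistic to obtain $\T_n^*$.
The $p$-value is $\pv(\T):=\mathbb P(\T_n^*\ge\T_n\mid\text{data})$, and the test rejects if $\pv(\T)\le\alpha$, where $\alpha\in(0,1)$.

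Fix $\theta_\star\in\Theta$.
We also write $P_\theta$ for the joint law of $(x,y)$, and abbreviate $P_\star:=P_{\theta_\star}$.
Fix an integer $s>4+d/2$, let $H^s(\Omega)$ be the Sobolev space of order $s$, and put
\[
\ell_\theta(x,y):=\frac{p_\theta(y|x)}{p_{\theta_\star}(y|x)},\qquad
M(x,y):=\|\theta\mapsto\ell_\theta(x,y)\|_{H^s(\Omega)}+\sup_{\theta\in\Omega}\frac1{\ell_\theta(x,y)}.
\]

\begin{assumption}\label{asm}
At the point $\theta_\star$:
\begin{enumerate}
\item[(i)] \emph{Smoothness:} $\ell_\theta$ is continuous in $\theta$, and $\sup_{\theta\in\Omega}\sup_x\int M(x,y)^3\dd P_\theta(y|x)<\infty$.
\item[(ii)] \emph{Non-degeneracy:} The Fisher information is non-singular, and some $g\in L^2(P_\star)$ satisfies $\E_\theta[g]-\E_\star[g]\ge|\theta-\theta_\star|^2$ for all $\theta\in\Omega$.
\item[(iii)] \emph{Kernel:} $\kappa$ is bounded, continuous and characteristic.
\end{enumerate}
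\end{assumption}

Condition (ii) prevents a mixture from imitating $P_\star$.
It is natural for known additive noise, where $g$ is a multiple of the squared residual, but it excludes a Gaussian model with unknown mean and variance.
To handle non-identifiable problems we will take $\theta$ to be the output of the forward map.
The prior may then be spread over many pieces of different dimensions, so we assume little about it.

\begin{definition}[Regular point]\label{def:reg}
The point $\theta_\star$ is \emph{regular} for $Q_0$ if there are $k\ge1$, $q>0$, a closed ball $U\subset\R^k$ centred at $0$, and a $C^2$ embedding $\gamma:U\to\Omega$ with $\gamma(0)=\theta_\star$, such that
\[
|Q_0-q\,\gamma_\#\mathrm{Leb}|\big(\{\theta:|\theta-\theta_\star|\le\epsilon\}\big)=o(\epsilon^k)\qquad\text{as }\epsilon\downarrow0.
\]
\end{definition}

\noindent If $Q_0$ has a density, then every Lebesgue point at which the density is positive is regular, with $k=d$.

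\subsection{The Null Distribution}
\label{sec:null}

Let $\sE$ be the Hilbert space of functions in $H^s(\Omega)$ that vanish at $\theta_\star$.
The function $X:=(\theta\mapsto\ell_\theta-1)$ is a random element of $\sE$, and $\E_\star[X|x]=0$.
For $\Lambda$ in the dual space $\sE^*$, define
\[
\|\Lambda\|_\star^2:=\E_\star[(\Lambda X)^2],\qquad
A(\Lambda):=\int\Big\|\int\kappa(y,\cdot)\,\Lambda X(x,y)\dd P_\star(y|x)\Big\|_{\mathcal H_\kappa}^2\dd\rho(x).
\]
Measures act on $\sE$ by integration.
Let $\cC$ be the closure in $\sE^*$ of the finite positive measures on $\Theta$.
For $u\in\R^k$ and a symmetric $k\times k$ matrix $V$, define $\partial_u,\partial^2_V\in\sE^*$ by
\[
\partial_u\varphi:=u\cdot\nabla(\varphi\circ\gamma)(0),\qquad\partial_V^2\varphi:=\tfrac12\tr\{V\nabla^2(\varphi\circ\gamma)(0)\}.
\]
Put $\cF:=\{(\Lambda,V):V\succ0,\ \Lambda-\partial_V^2\in\cC\}$.
For $G\in\sE$, the limiting forms of the Bayesian and PrO problems are
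\begin{align}
u(G)&:=\argmin_{u\in\R^k}\;\tfrac12\|\partial_u\|_\star^2-\partial_uG,\nonumber\\
(\Lambda(G),V(G))&\in\argmin_{\cF}\,\cI_G,\qquad\cI_G(\Lambda,V):=\tfrac12\|\Lambda\|_\star^2-\Lambda G-\tfrac12\log\det V.\label{eq:limit}
\end{align}
We will see that $\tau(G):=A(\Lambda(G)-\partial_{u(G)})$ is well-defined.
Let $\mathbb G$ be the centred Gaussian element of $\sE$ with the covariance of $X$ under $P_\star$.
The next result is proved in Appendix~\ref{app:null}:

\begin{theorem}[Null distribution]\label{thm:null}
Suppose that the data come from $P_\star$, that Assumption~\ref{asm} holds, and that $\theta_\star$ is regular for $Q_0$.
Then $n\T_n\stackrel d\to\tau(\mathbb G)$.
The limit is strictly positive and has a continuous distribution function.
\end{theorem}

The last term in \eqref{eq:limit} is what remains of the entropy regularisation.
It keeps the spread of $\QP$ of order $n^{-1/4}$, and so forces the two predictive distributions to differ at order $n^{-1/2}$ even when the model is correct.

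\subsection{Validity of the Parametric Bootstrap}
\label{sec:boot}

By Theorem~\ref{thm:null}, the error in $\theta_n$ is of the same order as $\sqrt{\T_n}$, so a Lipschitz bound like that of \citet[Theorem 3]{liu2025} cannot justify the bootstrap in our setting.
Instead we show that this error moves both posteriors by the same amount, and therefore cancels.
The proof is in Appendix~\ref{app:boot}:

\begin{theorem}[Exact asymptotic level]\label{thm:boot}
Under the assumptions of Theorem~\ref{thm:null}, $\pv(\T)$ converges in distribution to the uniform law on $[0,1]$.
In particular, the Type~I error tends to $\alpha$.
\end{theorem}

\begin{remark}[Comparison to tests of homogeneity]
Without the barrier, \eqref{eq:limit} is a projection onto a cone, of the kind that governs the likelihood ratio test of one distribution against all mixtures \citep{azais2009,zhang2026}.
\citet{gu2018} justify a bootstrap for that test, and the scale $n^{-1/4}$ is familiar from over-fitted mixtures \citep{chen1995}.
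Our expansion of the likelihood follows this literature, in particular \citet{gassiat2002}.
The additional work here is to find the limit of the entropy term for a possibly singular prior, and to rule out atoms for a statistic that depends on the minimiser of a convex programme, where the likelihood ratio depends only on its value.
\end{remark}

\subsection{Which Misspecifications Are Detected?}
\label{sec:power}

Call a joint law $P$ with covariate distribution $\rho$ \emph{admissible} if $\theta\mapsto\E_P[\log p_\theta(y|x)]$ has a unique maximiser $\theta_\star$ in $\Theta$, Assumption~\ref{asm} holds at $\theta_\star$, $\E_P[M^3]<\infty$, and $P_\star\ll P$.
The behaviour of the test is decided by the \emph{gradient function}
\[
D(\theta):=\E_P[\ell_\theta]-1.
\]
This is the derivative of the concave functional $Q\mapsto\E_P[\log p_Q]$ at $\delta_{\theta_\star}$, in the direction of $\delta_\theta$.
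Hence $\max_\Theta D>0$ exactly when some mixture predicts better than every single parameter.
\citet{mclatchie2025} call this \emph{non-trivial} misspecification; see also \citet{grunwald2017}.
The following result is proved in Appendix~\ref{app:power}:

\begin{theorem}[Characterisation of consistency]\label{thm:power}
Let the data come from an admissible $P$.
\begin{enumerate}
\item[(a)] If $\max_\Theta D>0$, then $\pv(\T)\stackrel p\to0$.
\end{enumerate}
Suppose in addition that $Q_0$ has a positive $C^1$ density near $\theta_\star$.
\begin{enumerate}
\item[(b)] If $D\le0$ on $\Theta$, then $\limsup_n\mathbb P(\pv(\T)\le\alpha)<1$ for every $\alpha\in(0,1)$.
\item[(c)] If $D(\theta)\le-c|\theta-\theta_\star|^2$ on $\Theta$ for some $c>0$, then $n\T_n\stackrel p\to0$ and $\pv(\T)\stackrel p\to1$.
\end{enumerate}
For such priors the test is therefore consistent against $P$ if and only if $\max_\Theta D>0$.
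\end{theorem}

Part (a) confirms the reasoning that motivated the test.
Parts (b) and (c) do not follow from the two posteriors having the same limit, since the critical value also tends to zero.
In case (c) the power tends to zero at every level, so such a wrong model passes the test more often than a correct one.

\subsection{A Second Statistic}
\label{sec:repair}

When $D\le0$, the missing evidence is in the tails of $\QP$.
The following identity, proved in Appendix~\ref{app:prelim}, gives access to it.

\begin{proposition}[Divergence from the prior]\label{prop:jeffreys}
For every dataset,
\[
\cR_n:=\frac{\KLD(\QP\|Q_0)+\KLD(Q_0\|\QP)}n=1-\frac1n\sum_{i=1}^n\frac{p_{Q_0}(y_i|x_i)}{p_{\QP}(y_i|x_i)}.
\]
\end{proposition}

\noindent The right-hand side involves no normalising constant and no further optimisation.
Define $\pv(\cR):=\mathbb P(\cR_n^*\ge\cR_n\mid\text{data})$ using the same bootstrap datasets as before.
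The \emph{combined test} rejects if $\min\{\pv(\T),\pv(\cR)\}\le\alpha/2$.
The next result is proved in Appendix~\ref{app:repair}:

\begin{theorem}[The combined test]\label{thm:repair}\leavevmode
\begin{enumerate}
\item[(a)] Under the assumptions of Theorem~\ref{thm:null}, $\pv(\cR)$ is asymptotically uniform. The combined test therefore has asymptotic Type~I error at most $\alpha$.
\item[(b)] The power of the combined test tends to one against every admissible $P$ for which $D$ is not identically zero on $\Theta$.
\end{enumerate}
\end{theorem}

The family of inequalities $D\le0$ describing the undetected models has thus been replaced by a family of equalities.
For a Gaussian location or Poisson model without covariates, with $\Theta$ having non-empty interior, $D\equiv0$ forces $P=P_\star$ by uniqueness of Laplace transforms.
The combined test is then consistent against every admissible alternative.

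\begin{remark}[Comparison to classical diagnostics]
The gradient function was used for model checking by \citet{lindsay1992} and \citet{verbeke2013}.
Its Hessian at $\theta_\star$ is the information matrix discrepancy of \citet{white1982}, whose connection with mixing is due to \citet{chesher1984}.
Theorem~\ref{thm:power} shows that $\T_n$ consistently detects only the positive part of $D$, and $\cR_n$ supplies the negative part.
\end{remark}

\section{Application to Inverse Problems}
\label{sec:inverse}

We now take
\begin{equation}\label{eq:gauss}
P_\theta(\cdot|x)=\mathcal N(f_\theta(x),\sigma(x)^2I),
\end{equation}
where $\sigma$ is known and bounded away from $0$ and $\infty$, and we let $\kappa$ be a Gaussian kernel.
Proofs for this section are in Appendix~\ref{app:inverse}.

\begin{proposition}[Regularity of the Gaussian model]\label{prop:gauss}
Suppose that $f_\theta(x)$ is $C^s$ in $\theta$, that it and these derivatives are bounded uniformly in $(\theta,x)$, and that $\|f_\theta-f_{\theta_\star}\|_{L^2(\rho)}\ge c|\theta-\theta_\star|$ on $\Omega$ for some $c>0$.
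Then Assumption~\ref{asm} holds.
\end{proposition}

\subsection{Regression Models}

Proposition~\ref{prop:gauss} covers the quadratic, sigmoid and linear models of \citet{liu2025} on bounded parameter sets.
To study power, let $\sigma$ be constant and suppose that in truth $y|x\sim\mathcal N(f_{\theta_\star}(x)+r(x),\varsigma^2\sigma^2I)$, with $r$ bounded and $\varsigma>0$.
Writing $\Delta_\theta:=f_\theta-f_{\theta_\star}$, we have
\begin{equation}\label{eq:Dgauss}
D(\theta)=\int\exp\Big(\frac{r\cdot\Delta_\theta+\frac12(\varsigma^2-1)|\Delta_\theta|^2}{\sigma^2}\Big)\dd\rho-1.
\end{equation}

\begin{proposition}[Undetected misspecification]\label{prop:examples}
Assume the conditions of Proposition~\ref{prop:gauss}, and let $Q_0$ have a positive $C^1$ density near $\theta_\star$.
In each of the following cases $\pv(\T)\stackrel p\to1$, whereas the combined test is consistent.
\begin{enumerate}
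\item[(i)] \emph{Overstated noise:} The forward map is arbitrary and $\varsigma<1$. The error $r$ is zero, or is uniformly small enough and orthogonal in $L^2(\rho)$ to the partial derivatives of $f_\theta$ at $\theta_\star$.
\item[(ii)] \emph{Wrong shape:} $f_\theta(x)=1/(1+e^{-\theta x})$ with $x$ uniform on $[-1,1]$, $\Theta\subset(0,\infty)$, $\varsigma=1$, and $r(x)=\epsilon x(x^2-x_0^2)$, for a suitable $x_0\in(0,1)$ and any small enough $\epsilon>0$.
\item[(iii)] \emph{Arbitrarily large error:} $f_\theta(x)=(\cos\theta x,\sin\theta x)$ with $x$ uniform on $[0,1]$, $\varsigma=1$, and $r=\beta f_{\theta_\star}$ for any $\beta>0$.
\end{enumerate}
\end{proposition}

\noindent Nonlinearity is essential in (ii) and (iii).
If $f_\theta$ is linear, $\varsigma=1$, and $r$ is orthogonal to the model, then Jensen's inequality in \eqref{eq:Dgauss} gives $D(\theta)>0$ unless $r\cdot\Delta_\theta=0$ almost everywhere.

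\subsection{Travel Time Tomography}

Suppose that there are $d$ measurement channels, so that $\rho$ has support $\{1,\dots,d\}$.
A physical parameter $\vartheta$ has prior $\Pi$, a bounded forward map $F$ takes values in $\R^d$, and $y|x\sim\mathcal N(F_x(\vartheta),\sigma(x)^2)$.
We put $\theta=F(\vartheta)$ and $Q_0=F_\#\Pi$.
This leaves both predictive distributions unchanged, and the bootstrap now simulates from the posterior mean of $F(\vartheta)$.
(The posterior mean of a non-identifiable $\vartheta$ need not fit the data.)

\begin{corollary}[Non-smooth and non-identifiable forward maps]\label{cor:tomo}
Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $\Pi$ has a density on an open subset of $\R^{d'}$, on which $F$ is semialgebraic or real-analytic, and $F$ is not constant on any non-empty open set.
\item[(ii)] $\vartheta$ lies in an arbitrary measurable space, such as a function space, and $F_\#\Pi$ has a density.
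\end{enumerate}
Then the conclusions of Theorems~\ref{thm:null}, \ref{thm:boot} and~\ref{thm:repair}(a) hold for $\Pi$-almost every true $\vartheta$.
\end{corollary}

In exact arithmetic, the fast marching method computes travel times from cell velocities through finitely many comparisons, arithmetic operations and square roots, so it is semialgebraic.
Travel times scale inversely with velocity, so they are not constant on any open set.
Case (i) therefore covers the forward map and prior of \citet[Section 3.2]{liu2025}, with known noise levels, in the limit of repeated measurements.

Repeated measurement cannot be replaced by small noise.
By Proposition~\ref{prop:jeffreys}, $\KLD(\QP\|Q_0)\le n$ however accurate the observations are, and this has the following consequence.

\begin{proposition}[Small noise]\label{prop:noise}
In \eqref{eq:gauss} with $p=1$, fix $n$ and the covariates, and suppose that each $f_\theta(x_i)$ has no atoms under $Q_0$.
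If the constant noise level $\sigma$ tends to $0$ and the responses converge, then $\QP\to Q_0$ in total variation.
\end{proposition}

\noindent With few but accurate data, $\QP$ and $\QB$ can therefore look very different for a correct model, and an uncalibrated visual comparison can give a false alarm.

\section{Discussion}
\label{sec:discuss}

The test of \citet{liu2025} is valid well beyond linear models, but it is one-sided.
It detects whether mixing would improve prediction.
Close agreement between the Bayesian and PrO predictive distributions does not support the model, and a $p$-value very near one is itself evidence against it.
Reporting $\cR_n$ alongside $\T_n$ addresses this without any further posterior fits.

Our results hold for a fixed data-generating distribution, fixed $d$ and a fixed kernel, and they do not account for particle or Monte Carlo error.
They also require $Q_0$ to have bounded support.
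This is automatic for a bounded forward map with finitely many channels, but it excludes the linear models with full-support priors in Corollary 1 of \citet{liu2025}.
There the mixture likelihood ratio can diverge \citep{hartigan1985}, and we do not know whether $n\T_n$ still converges.

\appendix

\section{Proofs}

Appendix~\ref{app:prelim} collects the tools, Appendices~\ref{app:null}--\ref{app:repair} prove the four theorems in order, and Appendix~\ref{app:inverse} proves the results of Section~\ref{sec:inverse}.

\paragraph{Additional Notation}
Translate so that $\theta_\star=0$; then $\delta_0$ is the zero element of $\sE^*$.
Positive constants $c$ and $C$ may change from line to line.
Norms on $\sE$ and $\sE^*$ carry no subscript.
For $\Lambda\in\sE^*$, let $m(\Lambda)\in\R^d$ and $v(\Lambda)\in\R$ be its values on the functions $\theta$ and $|\theta|^2$.
Let $m\cdot\nabla$ denote the functional $\varphi\mapsto m\cdot\nabla\varphi(0)$, and let $\cC_\Omega\supset\cC$ be the closure of the finite positive measures on $\Omega$.
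By Sobolev embedding, the unit ball of $\sE$ is bounded in $C^4(\bar\Omega)$.
Taylor's theorem therefore gives $c|\theta|\le\|\delta_\theta\|\le C|\theta|$ and
\begin{align}
\|\Lambda-m(\Lambda)\cdot\nabla\|&\le Cv(\Lambda)\qquad(\Lambda\in\cC_\Omega),\label{eq:taylor1}\\
\|\delta_{\gamma(t)}-\partial_t-\partial^2_{tt^\top}\|&=o(|t|^2)\qquad(t\to0).\label{eq:taylor2}
\end{align}
Put $e:=\E_\star[gX]\in\sE$, so that $e(\theta)\ge|\theta|^2$.
Below, $P$ is an admissible law, possibly $P_\star$.
Define $K_P:\sE^*\to\sE$ by $K_P\Lambda:=\E_P[(\Lambda X)X]$, and write $\|\Lambda\|_P^2:=\E_P[(\Lambda X)^2]$ and $K:=K_{P_\star}$.
Let $\mathsf H$ be the closure of $\{\Lambda X:\Lambda\in\sE^*\}$ in $L^2(P_\star)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$.

Given a dataset, let $X_i:=X(x_i,y_i)$ and
\[
G_n:=\frac1{\sqrt n}\sum_iX_i,\qquad K_n\Lambda:=\frac1n\sum_i(\Lambda X_i)X_i,\qquad S_n:=\frac1n\sum_i\|X_i\|^3.
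\]
Let $A_n$ be the quadratic form $A$ with $\rho$ replaced by the empirical covariate distribution.
Put $\Lambda_n:=\sqrt n\QP$ and $\Lambda_n^{\mathrm B}:=\sqrt n\QB$, so that
\begin{equation}\label{eq:T}
n\T_n=A_n(\Lambda_n-\Lambda_n^{\mathrm B}).
\end{equation}
For $Q\in\mathcal P(\Omega)$ and $\Lambda=\sqrt nQ$, write $w_i:=QX_i>-1$ and
\[
L_n(\Lambda):=-\sum_i\log(1+w_i),\qquad\Psi_n(\Lambda):=\frac1{\sqrt n}\sum_i\frac{X_i}{1+w_i}.
\]
Then $\QP$ minimises $\cJ_n(Q):=L_n(\sqrt nQ)+\KLD(Q\|Q_0)$.
We will repeatedly use the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
\KLD(Q\|Q_0)\ge-\int\varphi\dd Q-\log\int\exp(-\varphi)\dd Q_0.
\end{equation}

\subsection{Preliminary Results}
\label{app:prelim}

\begin{proof}[Proof of Proposition~\ref{prop:jeffreys}]
Let $Q=\QP$ and $\Upsilon(\theta):=\sum_ip_\theta(y_i|x_i)/p_Q(y_i|x_i)$, which is bounded on $\Theta$.
We first recall why
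\begin{equation}\label{eq:gibbs}
\mathrm dQ/\mathrm dQ_0\propto\exp(\Upsilon)\propto\exp\{\sqrt n\,\Psi_n(\Lambda_n)\};
\end{equation}
see also \citet[Corollary 4.5]{javeed2026}.
Let $R$ be the distribution proportional to $\exp(\Upsilon)Q_0$.
By convexity of the divergence, the derivative of $\cJ_n$ at $Q$ towards $R$ is at most
\[
-\int\Upsilon\dd(R-Q)+\KLD(R\|Q_0)-\KLD(Q\|Q_0)=-\KLD(Q\|R).
\]
Optimality forces $Q=R$.
Hence $n\cR_n=\int\Upsilon\dd(Q-Q_0)$, and $\int\Upsilon\dd Q=n$.
\end{proof}

\begin{proposition}[Coercivity]\label{prop:coercive}
We have $A(\Lambda)=\langle\Lambda X,\mathsf A(\Lambda X)\rangle$ for a bounded self-adjoint operator $\mathsf A$ on $\mathsf H$ with $\langle h,\mathsf Ah\rangle>0$ for $h\ne0$.
Moreover, $\min\{\|\Lambda\|_P^2,A(\Lambda)\}\ge c\|\Lambda\|^2$ on $\cC_\Omega$.
\end{proposition}

\begin{proof}
Since $\kappa$ is bounded, the formula for $A$ defines a bounded non-negative quadratic form on $\mathsf H$.
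For $h\in\mathsf H$, the signed measure $h(x,\cdot)P_\star(\cdot|x)$ has total mass zero for almost every $x$.
As $\kappa$ is characteristic, its embedding vanishes only if the measure does.
This proves the first claim.

For $\Lambda\in\cC_\Omega$ we have $v(\Lambda)\le\Lambda e\le C\|\Lambda\|_\star$.
Non-singularity of the Fisher information and \eqref{eq:taylor1} give $c|m(\Lambda)|\le\|\Lambda\|_\star+Cv(\Lambda)$.
Using \eqref{eq:taylor1} again, $\|\Lambda\|\le C\|\Lambda\|_\star$.

Suppose now that unit vectors $\Gamma_j\in\cC_\Omega$ satisfy $\|\Gamma_j\|_P\to0$ or $A(\Gamma_j)\to0$.
A subsequence converges weakly to some $\Gamma$, and by dominated convergence it also converges in $\|\cdot\|_\star$ and $\|\cdot\|_P$.
Thus $\|\Gamma\|_\star>0$, while $\|\Gamma\|_P=0$ or $A(\Gamma)=0$.
This contradicts either $P_\star\ll P$ or the first claim.
\end{proof}

Most of our arguments are deterministic.
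Call a sequence of datasets, with sizes $n\to\infty$, \emph{$P$-typical} if $K_n\to K_P$ and $A_n\to A$ in operator norm, and $S_n\le S$ for some $S<\infty$.
Constants may depend on $S$.

\begin{proposition}[Expansion of the mixture likelihood]\label{prop:expand}
Along a $P$-typical sequence, for large $n$ and all $\Lambda=\sqrt nQ$ with $Q\in\mathcal P(\Omega)$,
\begin{equation}\label{eq:lower}
L_n(\Lambda)\ge c\|\Lambda\|^2-\Lambda G_n.
\end{equation}
Uniformly over such $\Lambda$ in a bounded subset of $\sE^*$,
\begin{equation}\label{eq:expand}
L_n(\Lambda)=\tfrac12\|\Lambda\|_P^2-\Lambda G_n+o(1),\qquad\Psi_n(\Lambda)=G_n-K_P\Lambda+o(1).
\end{equation}
\end{proposition}

\begin{proof}
We have $\sum_iw_i=\Lambda G_n$, and $w-\log(1+w)\ge w^2/\{2(1+|w|)\}$ for $w>-1$.
For $\Lambda\neq0$, the Cauchy--Schwarz inequality gives
\[
L_n(\Lambda)+\Lambda G_n\ge\frac{(\sum_iw_i^2)^2}{2\sum_iw_i^2(1+|w_i|)}.
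\]
By Proposition~\ref{prop:coercive}, $\sum_iw_i^2=\Lambda K_n\Lambda\ge c\|\Lambda\|^2$ for large $n$.
Since $|w_i|\le\|\Lambda\|\|X_i\|/\sqrt n$ and $|w_i|\le C\|X_i\|$, the denominator is at most $C\|\Lambda\|^2$.
This proves \eqref{eq:lower}.
If $\Lambda$ is bounded, then $\max_i|w_i|\le C(nS)^{1/3}n^{-1/2}\to0$.
Expanding $\log(1+w)$ and $1/(1+w)$ then gives \eqref{eq:expand}, with remainders of order $\|K_n-K_P\|+S/\sqrt n$.
\end{proof}

\begin{proposition}[Integration near a regular point]\label{prop:integrate}
Let $0$ be regular and let $\epsilon\downarrow0$ along a sequence.
Let $\varphi_\epsilon$ be measurable functions on $\Theta\cup\gamma(U)$, with values in a separable Hilbert space, such that $\|\varphi_\epsilon(\theta)\|\le C\exp(-c|\theta|^2/\epsilon^2)$ and $\varphi_\epsilon(\gamma(\epsilon u))\to\varphi(u)$ for every $u\in\R^k$.
Then $\epsilon^{-k}\int\varphi_\epsilon\dd Q_0\to q\int\varphi(u)\dd u$.
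\end{proposition}

\begin{proof}
Let $\mu(z)$ be the mass that $|Q_0-q\gamma_\#\mathrm{Leb}|$ gives to $\{|\theta|\le z\}$.
Then $\mu(z)\le Cz^k$ for all $z>0$, and $\mu(z)=o(z^k)$ at $0$.
The error made by replacing $Q_0$ with $q\gamma_\#\mathrm{Leb}$ is at most
$C\int_0^\infty z\exp(-cz^2)\,\epsilon^{-k}\mu(\epsilon z)\dd z$, which tends to zero.
After this replacement, dominated convergence applies because $|\gamma(t)|\ge c|t|$.
\end{proof}

\begin{proposition}[The Bayesian posterior]\label{prop:bayes}
Let $0$ be regular, suppose that $D\le0$ on $\Theta\cup\gamma(U)$, and put $N:=-\nabla^2(D\circ\gamma)(0)\succeq0$.
Along a $P$-typical sequence with $G_n-\sqrt nD\to G$, we have $\Lambda_n^{\mathrm B}\to\partial_{\hat u}$, where $\hat u$ minimises
$\frac12\|\partial_u\|_P^2+\frac12u^\top Nu-\partial_uG$.
\end{proposition}

\begin{proof}
The density of $\QB$ with respect to $Q_0$ is proportional to $\varphi(\theta):=\exp\{-L_n(\sqrt n\delta_\theta)\}$.
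By \eqref{eq:lower} and $D\le0$, we have $\varphi(\theta)\le C\exp(-cn|\theta|^2)$.
By \eqref{eq:taylor2} and \eqref{eq:expand}, $-\log\varphi(\gamma(u/\sqrt n))$ tends to the stated quadratic, which is strictly convex by Proposition~\ref{prop:coercive}.
Apply Proposition~\ref{prop:integrate} with $\epsilon=n^{-1/2}$ to $\sqrt n\delta_\theta\varphi(\theta)$ and to $\varphi(\theta)$, and take the ratio.
\end{proof}

\begin{proposition}[Sampling near the null]\label{prop:sampling}
For almost every covariate sequence, the following holds conditionally on the covariates, for every deterministic sequence $\eta_n\to0$ in $\Omega$.
If the responses are drawn from $P_{\eta_n}$, then $A_n\to A$, $K_n\stackrel p\to K$, $S_n=O_p(1)$, and
\[
G_n-\bar K_n(\sqrt n\delta_{\eta_n})\stackrel d\to\mathbb G,\qquad\text{where}\quad\bar K_n:=\E_\star[K_n|x_1,\dots,x_n]\to K.
\]
Moreover, the sample means of $\log(1+QX)$ and of $(1+Q_0X)/(1+QX)$ converge in probability to their $P_\star$-expectations, uniformly in $Q\in\mathcal P(\Theta)$.
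\end{proposition}

\begin{proof}
The bound on $S_n$ follows from Assumption~\ref{asm}(i).
First let $\eta_n=0$.
The assertions about averages follow from Fubini's theorem and the strong law of large numbers, applied in the space of Hilbert--Schmidt operators and in the separable Banach space $C(\mathcal P(\Theta))$.
The summands of $A_n$ and $\bar K_n$ are bounded, and the others have norm at most $CM^2$.
Finite-dimensional projections of $G_n$ converge by Lyapunov's theorem.
If $\pi_j$ projects onto the orthogonal complement of the first $j$ vectors of a basis of $\sE$, the conditional mean of $\|\pi_jG_n\|^2$ tends to $\E_\star\|\pi_jX\|^2$, which vanishes as $j\to\infty$.
Hence $G_n\stackrel d\to\mathbb G$.

In general, the conditional mean of $G_n$ is $\bar K_n(\sqrt n\delta_{\eta_n})$, and
$\sup_x\|P_{\eta_n}(\cdot|x)-P_\star(\cdot|x)\|_{\mathrm{TV}}\le C|\eta_n|$.
Couple each response, independently, to a draw from $P_\star$, so that the two differ with probability at most $C|\eta_n|$.
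By H\"older's inequality, each summand above changes by $O(|\eta_n|^{1/3})$ in mean norm.
Likewise, the centred $G_n$ changes by $O(|\eta_n|^{1/3})$ in mean squared norm.
\end{proof}

\paragraph{From Deterministic to Random Data}
Suppose that $G_n-\sqrt nD$ is tight, $K_n\to K_P$ and $A_n\to A$ in probability, and $S_n=O_p(1)$.
For large $n$ there are then events of probability arbitrarily close to one on which $G_n-\sqrt nD$ lies in a fixed compact set, $S_n\le S$, and $\|K_n-K_P\|+\|A_n-A\|\le\epsilon_n$, where $\epsilon_n\to0$.
Any sequence of datasets chosen from these events is $P$-typical, and has a subsequence along which $G_n-\sqrt nD$ converges.
A quantity that tends to zero along every such subsequence therefore tends to zero in probability.
We call this the \emph{subsequence argument}.

\subsection{Proof of Theorem~\ref{thm:null}}
\label{app:null}

Here $P=P_\star$ and $D=0$.
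There are five steps.

\medskip\noindent\textit{Step 1: The limit problem.}
Fix $u\in\R^k$ and $z>0$.
By Definition~\ref{def:reg}, the image under $\gamma$ of the ball with centre $\epsilon u$ and radius $\epsilon z$ has positive prior mass for small $\epsilon$.
So there are $\epsilon_j\downarrow0$ and $t_j$ with $\gamma(t_j)\in\Theta$ and $t_j/\epsilon_j\to u$.
By \eqref{eq:taylor2}, $\delta_{\gamma(t_j)}/\epsilon_j\to\partial_u$, so $\cC$ contains the linear space $\{\partial_u:u\in\R^k\}$.
Next, $(\delta_{\gamma(t_j)}-\partial_{t_j})/\epsilon_j^2\to\partial^2_{uu^\top}$, so $\partial_V^2\in\cC$ for all $V\succeq0$.
It follows that $\cF$ is convex, is invariant under positive scaling and under $\Lambda\mapsto\Lambda+\partial_u$, and satisfies
\begin{equation}\label{eq:trace}
\Lambda\in\cC,\qquad C\|\Lambda\|\ge v(\Lambda)\ge v(\partial_V^2)\ge c\tr V>0\qquad\text{for }(\Lambda,V)\in\cF.
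\end{equation}

By \eqref{eq:trace} and Proposition~\ref{prop:coercive}, on a sublevel set of $\cI_G$ the pair $(\Lambda,V)$ is bounded and $\det V$ is bounded away from zero, locally uniformly in $G$.
Since $\cC$ is weakly closed, a minimiser exists.
By convexity, $\cI_G(\Lambda',V')-\min\cI_G\ge\frac12\|\Lambda'-\Lambda(G)\|_\star^2$ on $\cF$.
Adding two such inequalities gives, for any choices of minimiser,
\begin{equation}\label{eq:monotone}
\|\Lambda(G)-\Lambda(G')\|_\star^2\le\{\Lambda(G)-\Lambda(G')\}(G-G').
\end{equation}
Thus $\Lambda(G)X\in\mathsf H$ is unique and continuous in $G$, and so are $K\Lambda(G)$ and $\tau(G)$.
Finally, $(\Lambda(G)-\partial_{u(G)},V(G))\in\cF$, so $\tau(G)>0$ by \eqref{eq:trace} and Proposition~\ref{prop:coercive}.

\medskip\noindent\textit{Step 2: Upper bound for the objective.}
In Steps 2 and 3 we fix a $P_\star$-typical sequence with $G_n\to G$, and put
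$c_n:=\frac k4\log n-\log q-\frac k2\{1+\log(2\pi)\}$.
We claim that
\begin{equation}\label{eq:limsup}
\limsup_n\{\cJ_n(\QP)-c_n\}\le\min_{\cF}\cI_G.
\end{equation}
The measures $\nu_n(E):=n^{k/4}q^{-1}Q_0(\gamma(U\cap n^{-1/4}E))$ converge to Lebesgue measure in total variation on bounded subsets of $\R^k$.
Fix $V\succ0$.
Let $\phi$ be the $\mathcal N(0,V)$ density conditioned on a large centred ball, and let $V_\phi$ be its covariance.
Choose $a_n\in\R$ and $b_n\in\R^k$ so that $\phi_n(u):=(a_n+b_n\cdot u)\phi(u)$ satisfies
\[
\int\phi_n\dd\nu_n=1,\qquad\int u\,\phi_n\dd\nu_n=0.
\]
The matrix of this linear system tends to $\mathrm{diag}(1,V_\phi)$.
So for large $n$ it has a solution, $(a_n,b_n)\to(1,0)$, and $\phi_n\ge0$.
Let $R_n$ be the image of $\phi_n\nu_n$ under $u\mapsto\gamma(n^{-1/4}u)$.
Its density with respect to $Q_0$ is $n^{k/4}q^{-1}\phi_n(u)$.
Using \eqref{eq:taylor2} and the exact centring,
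\[
\sqrt nR_n\to\partial^2_{V_\phi},\qquad\KLD(R_n\|Q_0)=\tfrac k4\log n-\log q+\int\phi\log\phi+o(1).
\]

Let $R$ be a distribution with bounded density with respect to $Q_0$, let $z\ge0$, and put $R_n':=(1-z/\sqrt n)R_n+(z/\sqrt n)R$.
Then $\sqrt nR_n'\to\partial^2_{V_\phi}+zR$, and by convexity $\KLD(R_n'\|Q_0)\le\KLD(R_n\|Q_0)+o(1)$.
The functionals $zR$ are dense in $\cC$, because each $\delta_\theta$ with $\theta\in\Theta$ is a limit of $Q_0$ conditioned on small balls.
As the ball defining $\phi$ grows, $V_\phi\to V$ and
$\int\phi\log\phi\to-\frac k2\{1+\log(2\pi)\}-\frac12\log\det V$.
Evaluating $\cJ_n(R_n')$ by \eqref{eq:expand} now gives \eqref{eq:limsup}.

\medskip\noindent\textit{Step 3: Lower bound for the objective.}
Apply \eqref{eq:DV} with $\varphi=\sqrt n|\theta|^2$, and Proposition~\ref{prop:integrate} with $\epsilon=n^{-1/4}$.
This gives $\KLD(\QP\|Q_0)\ge c_n-C-v(\Lambda_n)$.
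Together with \eqref{eq:lower} and \eqref{eq:limsup}, it shows that $\Lambda_n$ is bounded.

Let $E_n:=\gamma(\{|t|\le n^{-1/8}\})$, write $t=\gamma^{-1}(\theta)$ on $E_n$, and put
$V_n:=\sqrt n\int_{E_n}tt^\top\dd\QP$.
Then $\tr V_n\le Cv(\Lambda_n)$ is bounded.
Pass to a subsequence along which $\Lambda_n\to\Lambda$ weakly and $V_n\to V\succeq0$.
By \eqref{eq:taylor2}, the restriction of $\Lambda_n$ to $E_n$ equals $\partial_{u_n}+\partial^2_{V_n}+o(1)$ for some $u_n$.
Both $\partial_{u_n}$ and the restriction of $\Lambda_n$ to $\Theta\setminus E_n$ belong to $\cC$.
Therefore $\Lambda-\partial_V^2\in\cC$.

Now fix $W\succ0$ and $z>0$.
Apply \eqref{eq:DV} with $\varphi=\frac12\sqrt n\,t^\top Wt$ on $E_n$ and $\varphi=z\sqrt n|\theta|^2$ elsewhere.
By Proposition~\ref{prop:integrate}, $n^{k/4}\int\exp(-\varphi)\dd Q_0\to q(2\pi)^{k/2}(\det W)^{-1/2}$.
Hence
\[
\liminf_n\{\KLD(\QP\|Q_0)-c_n\}\ge\tfrac k2-\tfrac12\tr(WV)+\tfrac12\log\det W-z\,v(\Lambda).
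\]
Let $z\downarrow0$ and maximise over $W$.
The result is $-\frac12\log\det V$, interpreted as $+\infty$ if $V$ is singular.
Weak convergence implies $\|\Lambda_n-\Lambda\|_\star\to0$, so $L_n(\Lambda_n)\to\frac12\|\Lambda\|_\star^2-\Lambda G$ by \eqref{eq:expand}.
Comparison with \eqref{eq:limsup} shows that $V\succ0$ and that $(\Lambda,V)$ minimises $\cI_G$.
Since the subsequence was arbitrary,
\begin{equation}\label{eq:converge}
\sup_n\|\Lambda_n\|<\infty,\qquad\|\Lambda_n-\Lambda(G)\|_\star\to0.
\end{equation}

\medskip\noindent\textit{Step 4: Convergence of the statistic.}
By \eqref{eq:T}, \eqref{eq:converge} and Proposition~\ref{prop:bayes}, $n\T_n\to\tau(G)$ along the sequence.
Also $\sqrt n\theta_n=m(\Lambda_n^{\mathrm B})\to\gamma'(0)u(G)$.
Since $\tau$ and $u$ are continuous, the subsequence argument gives
\begin{equation}\label{eq:represent}
n\T_n=\tau(G_n)+o_p(1),\qquad\sqrt n\theta_n=\gamma'(0)u(G_n)+o_p(1)
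\end{equation}
for responses drawn as in Proposition~\ref{prop:sampling} with $\sqrt n\eta_n$ bounded.
Taking $\eta_n=0$ gives $n\T_n\stackrel d\to\tau(\mathbb G)$.

\medskip\noindent\textit{Step 5: Absence of atoms.}
We restrict $\tau$ to lines, in the spirit of the criterion of \citet{bouleau1991}.
Let $\Gamma\in\sE^*$ with $\omega:=\Gamma X\ne0$ in $\mathsf H$.
Then $\mathbb G=\mathbb G'+\zeta K\Gamma$, where $\zeta:=\Gamma\mathbb G/\|\omega\|_2^2$ is a non-degenerate Gaussian variable independent of $\mathbb G'$.
Consequently, a Borel set has probability zero if it meets every line parallel to $K\Gamma$ in a countable set.

Let $\cF^\perp$ consist of the $(\Lambda,V)\in\cF$ for which $\Lambda X$ is orthogonal to every $\partial_uX$.
It is invariant under positive scaling.
For $(\Lambda,V)\in\cF^\perp$,
\[
\cI_G(\Lambda+\partial_u,V)=\cI_G(\Lambda,V)+\tfrac12\|\partial_u\|_\star^2-\partial_uG.
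\]
Hence $\Lambda^\perp(G):=\Lambda(G)-\partial_{u(G)}$, together with $V(G)$, minimises $\cI_G$ over $\cF^\perp$.
The function $h(G):=\Lambda^\perp(G)X$ is a fixed orthogonal projection of $\Lambda(G)X$, and $\tau(G)=\langle h(G),\mathsf Ah(G)\rangle$.
In particular $h(G)\ne0$.

Fix a line $G_t=G+tK\Gamma$, and put $h_t:=h(G_t)$ and $\Phi(t):=-\min_{\cF^\perp}\cI_{G_t}$.
By \eqref{eq:monotone}, $h_t$ is Lipschitz in $t$ with constant $\|\omega\|_2$, so it has a derivative $\dot h_t$ almost everywhere.
The function $\Phi$ is convex with the continuous subgradient $\langle\omega,h_t\rangle$, so $\Phi'(t)=\langle\omega,h_t\rangle$.
Optimality under scaling gives
\[
\|h_t\|_2^2-\Lambda^\perp(G_t)G_t=k/2.
\]
Use the minimiser at $t$, multiplied by $1+\beta\epsilon$, as a competitor at $t+\epsilon$.
The last identity gives
\[
\Phi(t+\epsilon)\ge\Phi(t)+\epsilon\Phi'(t)+\epsilon^2\big\{\beta\langle\omega,h_t\rangle-\tfrac12\beta^2(\|h_t\|_2^2+k/2)\big\}+O(|\epsilon|^3).
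\]
Optimising over $\beta\in\R$ yields $\langle\omega,\dot h_t\rangle=\Phi''(t)\ge\langle\omega,h_t\rangle^2/(\|h_t\|_2^2+k/2)$ almost everywhere.
It follows that, for almost every $t$,
\[
\frac12\frac{\mathrm d}{\mathrm dt}\tau(G_t)=\langle\mathsf Ah_t,\dot h_t\rangle\ge B_\omega(h_t),\qquad
B_\omega(h):=\frac{\langle\omega,h\rangle^2}{\|h\|_2^2+k/2}-\|\mathsf Ah-\omega\|_2\|\omega\|_2.
\]
The locally Lipschitz function $\tau(G_t)$ is therefore strictly increasing on each component of the open set $\{t:B_\omega(h_t)>0\}$.
Thus, for every $z$,
\[
\mathbb P\big(\tau(\mathbb G)=z,\ B_\omega(h(\mathbb G))>0\big)=0.
\]
If $h\ne0$, then $B_\omega(h)>0$ at $\omega=\mathsf Ah$, and hence for all nearby $\omega$.
Taking a union over countably many $\omega=\Gamma X$ that are dense in $\mathsf H$ gives $\mathbb P(\tau(\mathbb G)=z)=0$.
\qed

\subsection{Proof of Theorem~\ref{thm:boot}}
\label{app:boot}

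Expanding the square shows that $\cI_{G+K\partial_u}(\Lambda+\partial_u,V)-\cI_G(\Lambda,V)$ does not depend on $(\Lambda,V)$.
Replacing $G$ by $G+K\partial_u$ therefore adds $\partial_u$ to $\Lambda(G)$, and in the same way it adds $u$ to $u(G)$.
Hence
\begin{equation}\label{eq:invariance}
\tau(G+K\partial_u)=\tau(G).
\end{equation}

Let $H$ be the distribution function of $\tau(\mathbb G)$, and let $H_n(\cdot;\eta)$ be that of $n\T_n$ under $P_\eta$, given the covariates.
Fix a covariate sequence for which Proposition~\ref{prop:sampling} holds.
If $\sqrt n\eta_n\to\gamma'(0)u$, then $\sqrt n\delta_{\eta_n}\to\partial_u$ by \eqref{eq:taylor1}, so $G_n\stackrel d\to\mathbb G+K\partial_u$.
By \eqref{eq:represent}, \eqref{eq:invariance} and continuity of $H$, we obtain $\|H_n(\cdot;\eta_n)-H\|_\infty\to0$.

The same holds along subsequences.
So for any $z<\infty$ and $\epsilon_n\to0$, the convergence is uniform over all $\eta$ such that $\sqrt n\eta$ has norm at most $z$ and lies within $\epsilon_n$ of the range of $\gamma'(0)$.
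Consequently, whatever the law of the observed responses,
\begin{equation}\label{eq:pvalue}
\pv(\T)=1-H(n\T_n)+o_p(1),
\end{equation}
provided that $\sqrt n\theta_n$ is tight and its distance to that range is $o_p(1)$.
Under $P_\star$ this condition follows from \eqref{eq:represent}, and $H(n\T_n)$ is asymptotically uniform by Theorem~\ref{thm:null}.
\qed

\subsection{Proof of Theorem~\ref{thm:power}}
\label{app:power}

\noindent\textit{Step 1: First-order limits, and part (a).}
Let $\mathcal M(Q):=\E_P[\log(1+QX)]$, which is continuous on $\mathcal P(\Theta)$, and let $\mathcal Q$ be its compact set of maximisers.
By the strong law in $C(\mathcal P(\Theta))$, $-L_n(\sqrt nQ)/n\to\mathcal M(Q)$ uniformly.
Since $0\in\Theta$ is the unique maximiser of $\theta\mapsto\mathcal M(\delta_\theta)$, Bayes' formula gives $\QB\to\delta_0$ weakly, and so $\theta_n\to0$.
Comparison with any $Q$ of finite divergence from $Q_0$ gives $\liminf_n\mathcal M(\QP)\ge\mathcal M(Q)$.
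Such $Q$ are dense, so $\QP$ approaches $\mathcal Q$.

If $\max_\Theta D>0$, then $\delta_0\notin\mathcal Q$, so $v$ is bounded away from zero on $\mathcal Q$.
Since $\|Q\|\ge c\,v(Q)$ and $\|\QB\|\to0$, Proposition~\ref{prop:coercive} gives $\T_n\ge c$ with probability tending to one.

If $D\le0$ on $\Theta$, then every $Q\in\mathcal Q$ satisfies $0\le\mathcal M(Q)\le\E_P[QX]\le0$.
Equality forces $QX=0$ $P$-almost surely, and hence $Q=\delta_0$ by Proposition~\ref{prop:coercive}.
Using Proposition~\ref{prop:jeffreys} and the uniform strong law once more,
\begin{equation}\label{eq:first}
\T_n\stackrel p\to0,\qquad\cR_n\stackrel p\to-\int D\dd Q_0.
\end{equation}

By Proposition~\ref{prop:sampling}, the same reasoning applies, with $P=P_\star$ and $D=0$, to responses from $P_{\eta_n}$ for any $\eta_n\to0$.
Since $\theta_n\stackrel p\to0$, under every admissible $P$ we have
\begin{equation}\label{eq:bootzero}
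\mathbb P(\T_n^*+\cR_n^*>\epsilon\mid\text{data})\stackrel p\to0\qquad\text{for all }\epsilon>0.
\end{equation}
This proves (a).

\medskip
From now on $D\le0$ on $\Theta$, and $Q_0$ has a positive $C^1$ density $q_0$ near $0$.
Take $k=d$, let $\gamma$ be the identity on a small ball, and put $N:=-\nabla^2D(0)\succeq0$.
Note that $\nabla D(0)=0$.
By the central limit theorem in $\sE$, $\tilde G_n:=G_n-\sqrt nD$ converges in distribution to a centred Gaussian element $\tilde{\mathbb G}$, with the covariance of $X$ under $P$.
By the strong law, the subsequence argument applies with the fixed value $S=\E_P\|X\|^3+1$.
Proposition~\ref{prop:bayes} then shows that $\sqrt n\theta_n$ is tight, so \eqref{eq:pvalue} holds.
In Steps 2 and 3 we consider a $P$-typical sequence with $\tilde G_n\to G$.
The constants in these steps do not depend on $G$.

\medskip\noindent\textit{Step 2: The statistic is controlled by the spread.}
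We claim that, if $\Lambda_n$ is bounded, then
\begin{equation}\label{eq:spread}
\sqrt{n\T_n}\le Cv(\Lambda_n)+o(1).
\end{equation}
Write $m=m(\Lambda_n)$ and $v=v(\Lambda_n)$.
By \eqref{eq:gibbs} and \eqref{eq:expand}, near $0$ the density $q_n$ of $\QP$ is proportional to $q_0\exp(nD+\sqrt n\psi_n)$, where $\psi_n=G-K_P\Lambda_n+o(1)$ is bounded in $\sE$.
Let $\chi$ be a smooth cut-off supported in this neighbourhood and equal to one near $0$.
Dividing the identity $\int\nabla(\chi q_n)\dd\theta=0$ by $\sqrt n$ gives
\[
\sqrt n\int\chi\nabla D\dd\QP+\int\chi\nabla\psi_n\dd\QP=O(n^{-1/2}).
\]
The first term is $-Nm+O(v)$, because $\chi\nabla D=-N\theta+O(|\theta|^2)$.
The second is $\nabla\psi_n(0)+o(1)$, because $\int|\theta|^2\dd\QP=v/\sqrt n\to0$.
Let $J:=\E_P[\nabla X(0)\nabla X(0)^\top]$, where the gradient is in $\theta$; it is positive definite by Proposition~\ref{prop:coercive}.
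By \eqref{eq:taylor1}, $\nabla(K_P\Lambda_n)(0)=Jm+O(v)$.
Therefore
\[
(N+J)m=\nabla G(0)+O(v)+o(1).
\]
The minimiser in Proposition~\ref{prop:bayes} satisfies $(N+J)\hat u=\nabla G(0)$.
So \eqref{eq:taylor1} gives $\|\Lambda_n-\Lambda_n^{\mathrm B}\|\le Cv+o(1)$, and \eqref{eq:spread} follows from \eqref{eq:T}.

\medskip\noindent\textit{Step 3: A bound on the spread.}
Choose orthogonal coordinates $\theta=(\theta',\theta'')\in\R^{d_1}\times\R^{d_2}$ in which $\ker N=\{\theta'=0\}$.
Since $D\le0$ near $0$, the cubic Taylor term of $D(0,\theta'')$ vanishes.
Hence $|D+\frac12\theta^\top N\theta|\le C(|\theta'||\theta|^2+|\theta|^4)$, and near $0$,
\[
-C(|\theta'|^2+|\theta''|^4)\le D(\theta)\le-\big(c|\theta'|^2-C|\theta''|^4\big)_+.
\]
Put $\lambda_n:=(d_1/2+d_2/4)\log n$.
We claim that
\[
\int\exp\big(\tfrac n2D-\sqrt n|\theta|^2\big)\dd Q_0\le C\exp(-\lambda_n).
\]
Outside a neighbourhood of $0$, the integrand is at most $\exp(-c\sqrt n)$.
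Inside it, substitute $\theta'=n^{-1/2}a$ and $\theta''=n^{-1/4}b$.
The Jacobian is $\exp(-\lambda_n)$, and the integrand is at most $\exp\{-\frac12(c|a|^2-C|b|^4)_+-|b|^2\}$, which is integrable.
This proves the claim.
By \eqref{eq:DV} and \eqref{eq:lower},
\[
\cJ_n(\QP)\ge\lambda_n-C+c\|\Lambda_n\|^2-\Lambda_n\tilde G_n-v(\Lambda_n)-\tfrac12\sqrt n\,\Lambda_nD.
\]

For $t\ge1$, let $R$ be uniform on $\{|\theta'|\le n^{-1/2},\ |\theta''|\le t^{-1/2}n^{-1/4}\}$.
It has mean zero, so $\|\sqrt nR\|\le C/t$ for large $n$ by \eqref{eq:taylor1}.
Also $-n\int D\dd R\le C$ and $\KLD(R\|Q_0)\le\lambda_n+C(1+\log t)$.
Evaluate $\cJ_n(R)$ by \eqref{eq:expand} and use $\cJ_n(\QP)\le\cJ_n(R)$.
For each $t\ge1$ and all large $n$, we obtain
\begin{equation}\label{eq:key}
c\|\Lambda_n\|^2-\Lambda_n\tilde G_n-v(\Lambda_n)-\tfrac12\sqrt n\,\Lambda_nD\le C\big(1+\log t+\|\tilde G_n\|/t\big),
\end{equation}
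with constants that do not depend on $t$.

\medskip\noindent\textit{Step 4: Parts (b) and (c).}
In case (c), $-\Lambda_nD\ge c\,v(\Lambda_n)$.
Then \eqref{eq:key} with $t=1$ shows that $\Lambda_n$ is bounded and that $v(\Lambda_n)=O(n^{-1/2})$.
By \eqref{eq:spread} and the subsequence argument, $n\T_n\stackrel p\to0$.
Since $H$ is continuous and $H(0)=0$, \eqref{eq:pvalue} gives $\pv(\T)\stackrel p\to1$.

For (b), choose $\epsilon>0$ with $1-H(\epsilon)>\alpha$.
Suppose that $t\geq2$ and $\|\tilde G_n+te\|\le1$ along the sequence.
Then $-\Lambda_n\tilde G_n\ge t\,v(\Lambda_n)-\|\Lambda_n\|$.
Since $\Lambda_nD\le0$, \eqref{eq:key} shows that $\Lambda_n$ is bounded and that
\[
v(\Lambda_n)\le C(1+\log t)/(t-1).
\]
By \eqref{eq:spread}, we can fix $t$ so large that $\limsup_nn\T_n<\epsilon$ along every such sequence.
The subsequence argument, \eqref{eq:pvalue} and the portmanteau theorem then give
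\[
\liminf_n\mathbb P(\pv(\T)>\alpha)\ge\mathbb P(\|\tilde{\mathbb G}+te\|<1).
\]
It remains to show that $-te$ lies in the support of $\tilde{\mathbb G}$.
That support is the subspace annihilated by all $\Lambda$ for which $\Lambda X$ is $P$-almost surely constant.
For such $\Lambda$, the variable $\Lambda X$ is also $P_\star$-almost surely constant, and it has $P_\star$-mean zero.
Hence $\Lambda e=\E_\star[g\,\Lambda X]=0$, as required.
\qed

\subsection{Proof of Theorem~\ref{thm:repair}}
\label{app:repair}

\noindent\textit{Part (a).}
By Proposition~\ref{prop:jeffreys}, $\sqrt n\cR_n=(\QP-Q_0)\Psi_n(\Lambda_n)$.
Define
\[
\psi(G):=G-K\Lambda(G),\qquad\xi(G):=-\int\psi(G)\dd Q_0.
\]
Along a $P_\star$-typical sequence with $G_n\to G$, \eqref{eq:expand} and \eqref{eq:converge} give $\sqrt n\cR_n\to\xi(G)$.
The function $\xi$ is continuous, and it is unchanged when $K\partial_u$ is added to $G$.
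The proof of Theorem~\ref{thm:boot} therefore applies to $\sqrt n\cR_n$, once we know that $\xi(\mathbb G)$ has no atoms.

Optimality in \eqref{eq:limit}, under addition of positive multiples of $\delta_\theta$ and under scaling, gives
\begin{equation}\label{eq:kkt}
\psi(G)\le0\ \text{on }\Theta,\qquad\Lambda(G)\psi(G)=-k/2.
\end{equation}
Since $\Lambda(G)\in\cC$, the function $\psi(G)$ does not vanish identically on $\Theta$.
Hence $\xi(G)>0$.

Let $\omega:=Q_0X$, which is non-zero by Proposition~\ref{prop:coercive}.
Consider a line $G_t=G+tKQ_0$ in the support of $\mathbb G$, which is the closure of the range of $K$.
For $t\ne t'$ put $\Gamma:=\Lambda(G_t)-\Lambda(G_{t'})$.
Then
\[
\xi(G_t)-\xi(G_{t'})=\langle\omega,\Gamma X\rangle-(t-t')\|\omega\|_2^2,
\]
and $\|\Gamma X\|_2\le|t-t'|\|\omega\|_2$ by \eqref{eq:monotone}.
If $\xi(G_t)=\xi(G_{t'})$, equality in the Cauchy--Schwarz inequality forces $\Gamma X=(t-t')\omega$.
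Then $\psi(G_t)=\psi(G_{t'})=:\psi$.
Moreover, $\Gamma$ and $(t-t')Q_0$ agree on the closure of the range of $K$, which contains $\psi$.
By \eqref{eq:kkt}, $0=\Gamma\psi=-(t-t')\xi(G_t)$, a contradiction.
So $\xi$ is injective on each such line.
As in Step 5 of Appendix~\ref{app:null}, $\xi(\mathbb G)$ has no atoms.
The claim about the combined test follows from a union bound.

\medskip\noindent\textit{Part (b).}
If $\max_\Theta D>0$, apply Theorem~\ref{thm:power}(a).
Otherwise $D$ is continuous, non-positive and not identically zero on the support of $Q_0$, so $\int D\dd Q_0<0$.
Then \eqref{eq:first} and \eqref{eq:bootzero} give $\pv(\cR)\stackrel p\to0$.
\qed

\subsection{Proofs for Section~\ref{sec:inverse}}
\label{app:inverse}

Here we return to the original parametrisation.

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
With $z:=y-f_{\theta_\star}(x)$, we have $\log\ell_\theta=(z\cdot\Delta_\theta-\frac12|\Delta_\theta|^2)/\sigma^2$.
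Thus $M\le C\exp(C|z|)$, which gives (i).
The lower bound on $\|\Delta_\theta\|_{L^2(\rho)}$, as $\theta\to\theta_\star$, shows that the Fisher information is non-singular.
Finally, $\E_\theta|z|^2-\E_\star|z|^2=\|\Delta_\theta\|^2_{L^2(\rho)}$, so a multiple of $|z|^2$ serves as $g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
It suffices to show that $D\le-c|\theta-\theta_\star|^2$ on $\Theta$.
Indeed, $\E_P[\log\ell_\theta]\le D(\theta)$ then shows that $\theta_\star$ is the unique best parameter, so $P$ is admissible and Theorems~\ref{thm:power}(c) and~\ref{thm:repair}(b) apply.

In case (i) with $r=0$, the bound follows from \eqref{eq:Dgauss}, since $\Delta_\theta$ is bounded.
An orthogonal $r$ with $\|r\|_\infty\le1$ changes neither $D(\theta_\star)$ nor $\nabla D(\theta_\star)$, and changes $\nabla^2D$ uniformly by $O(\|r\|_\infty)$.
So the bound persists for small $r$.

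In case (iii), $r\cdot\Delta_\theta=-\frac\beta2|\Delta_\theta|^2$, and the bound follows as for $r=0$ in (i).

In case (ii), let $\phi(\theta):=\E[x(x^2-x_0^2)f_\theta(x)]$, so that
$4\phi'(\theta)=\E[x^2(x^2-x_0^2)\cosh^{-2}(\theta x/2)]$.
Choose $x_0\in(0,1)$ with $\phi'(\theta_\star)=0$.
The derivative of $4\phi'(\theta)\cosh^2(\theta x_0/2)$ is
\[
\E\Big[x^2(x^2-x_0^2)\,\frac{\cosh^2(\theta x_0/2)}{\cosh^2(\theta x/2)}\,\big\{x_0\tanh(\theta x_0/2)-x\tanh(\theta x/2)\big\}\Big].
\]
This is strictly negative for $\theta>0$, because $x\tanh(\theta x/2)$ increases with $|x|$.
Hence $\phi(\theta)-\phi(\theta_\star)\le-c|\theta-\theta_\star|^2$ on $\Theta$.
By \eqref{eq:Dgauss},
$D(\theta)\le\epsilon\{\phi(\theta)-\phi(\theta_\star)\}/\sigma^2+C\epsilon^2|\theta-\theta_\star|^2$
for $\epsilon\le1$, which gives the bound for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tomo}]
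For a distribution $R$ of $\vartheta$, both losses depend only on $F_\#R$.
Also $\KLD(R\|\Pi)\ge\KLD(F_\#R\|Q_0)$, with equality when $\mathrm dR/\mathrm d\Pi$ is a function of $F$.
So each posterior for $\vartheta$ is mapped by $F$ to the corresponding posterior for $\theta$.
The model $f_\theta(x)=\theta_x$ satisfies Proposition~\ref{prop:gauss} on any open ball $\Omega\supset\Theta$.
It remains to show that $Q_0$-almost every point is regular.
In case (ii) this is Lebesgue's differentiation theorem.

In case (i), there is an open set of full measure on which $F$ is $C^2$ and has locally constant rank.
For semialgebraic $F$ this follows from stratification \citep[Chapter 9]{bochnak1998}.
For analytic $F$ it holds because, on each connected component, a minor of the Jacobian that is not identically zero vanishes only on a null set.
The rank is at least one, since $F$ is nowhere locally constant.
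By the constant rank theorem, this set is covered by countably many open sets $O_j$, on each of which $F$ is a submersion into the interior of a $C^2$ embedded closed ball $\gamma_j(U_j)$ of dimension $k_j\ge1$.

Put $\mu_j:=F_\#(\Pi|_{O_j})$ and $\nu_j:=(\gamma_j)_\#\mathrm{Leb}$.
Then $\mu_j\ll\nu_j$ and $\mu_j\le Q_0$.
Let $q_j$ be the density, with respect to $\nu_j$, of the absolutely continuous part of $Q_0$.
It is positive $\mu_j$-almost everywhere.
By the Lebesgue--Besicovitch differentiation theorem \citep[Sections 1.6--1.7]{evans1992}, for $\nu_j$-almost every $\theta$, the balls $B_\epsilon$ of radius $\epsilon$ around $\theta$ satisfy
\[
|Q_0-q_j(\theta)\nu_j|(B_\epsilon)=o(\nu_j(B_\epsilon))=o(\epsilon^{k_j}).
\]
Restricting $\gamma_j$ to a small ball around $\gamma_j^{-1}(\theta)$ shows that $\mu_j$-almost every point is regular.
Since $Q_0\le\sum_j\mu_j$, the proof is complete.
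\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Let $y_i\to y_i^0$.
Since there are no atoms, for $Q_0$-almost every $\theta$ the distance $|y_i^0-f_\theta(x_i)|$ strictly exceeds its $Q_0$-essential infimum.
For such $\theta$, $p_\theta(y_i|x_i)/p_{Q_0}(y_i|x_i)\to0$ as $\sigma\to0$.
As $\cR_n\ge0$, Proposition~\ref{prop:jeffreys} gives $p_{\QP}(y_i|x_i)\ge p_{Q_0}(y_i|x_i)/n$.
Hence $\Upsilon\to0$ almost everywhere in \eqref{eq:gibbs}.

The densities $\exp(\Upsilon)/Z$, where $Z\ge1$ is the normalising constant, are uniformly integrable because $\KLD(\QP\|Q_0)\le n$.
Along any sequence with $1/Z\to z$, they converge to $z$ almost everywhere, and hence in $L^1(Q_0)$.
This forces $z=1$, which proves the result.
\end{proof}

\end{document}
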